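\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb R}
\newcommand{\CalO}{\mathcal O}
\newcommand{\CalA}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Kriging with Markovian Covariances beyond Lattice Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markovian covariance functions (MCFs) make kriging scalable because their covariance matrices have an explicit determinant and an explicit inverse. In more than one dimension, kriging methods have exploited this on lattices and on designs of sparse-grid type. We determine, in every dimension, exactly the designs to which these formulas extend. We first prove that, for an arbitrary design, the determinant of the correlation matrix is at most the product of the determinants along all axis-parallel lines. Equality holds if and only if the design has a combinatorial property that we call box-ampleness. The same property is necessary and sufficient for the inverse to be given by an inclusion--exclusion formula over the boxes whose corners are design points. In any fixed dimension and on every box-ample design, a deterministic algorithm evaluates the noise-free predictor and likelihood in time linear in the number of points, up to factors polylogarithmic in that number, the spacing and the accuracy.
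\end{abstract}

\section{Introduction}

A slow simulation model cannot be run at every input of interest. It is therefore run on a finite design, and a metamodel predicts its response elsewhere. Stochastic kriging \citep{ANS10} does so by treating the response surface as a Gaussian process. Its predictor and likelihood involve the inverse and the determinant of an $n\times n$ covariance matrix, and the cubic cost of computing them limits the number $n$ of design points.

\citet{DZ18} avoid this cost by using Markovian covariance functions (MCFs). Their main theorem states that in one dimension the inverse covariance matrix, or precision matrix, is tridiagonal. They also give its entries and the determinant in closed form. In $D$ dimensions they multiply one-dimensional MCFs and require the design to be a lattice. Later work replaced the lattice by a sparse grid \citep{DZ24}.

Lattices and sparse grids are both assembled from one hierarchy of coordinate values per axis, shared by the whole design. It is natural to ask how much of this rigidity is needed. \emph{We determine, in every dimension, exactly the designs on which the lattice formulas survive, and we show that noise-free kriging takes nearly linear time on all of them.}

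\subsection{Main Contributions}

First, we extend the determinant formula of \citet{DZ18} to an inequality that holds for \emph{every} design. The determinant of the correlation matrix never exceeds the product of the one-dimensional determinants along the axis-parallel lines (Theorem \ref{thm:det}).

Second, we prove that equality holds precisely for a class of designs that we call \emph{box-ample}, and we give the precision matrix of each such design in closed form (Theorem \ref{thm:main}). The result contains the tridiagonal formula, its lattice extension and the sparse-grid case. The converse requires no genericity: on a design that is not box-ample, the determinant formula fails for every MCF.

Third, we give a deterministic algorithm that applies the precision matrix of any box-ample design in nearly linear time (Theorem \ref{thm:alg}). It rests on the fact that the block triangular factor of the correlation matrix can be read off from the matrix itself.

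Finally, we determine when a single point can be added to a box-ample design, and we show that the class of covariance functions cannot be enlarged (Propositions \ref{prop:insert} and \ref{prop:rigid}).

\subsection{Related Literature}

The form of one-dimensional Gauss--Markov covariances is classical \citep{MM65}. For separable covariances, \citet{P14} expresses the inverse and the determinant on a sparse grid through one-dimensional quantities, and \citet{PEAL21} treat composite grids. These formulas, like ours, are signed sums in the spirit of the combination technique \citep{GSZ92}. The closest kriging results are those of \citet{DZ24} and \citet{DTS24}. They show that for products of MCFs on sparse grids, the precision matrix and its Cholesky factor are sparse and explicit. See \citet{H26} for recent work on incomplete grids.

Kernel packets \citep{CDT22,DTZ24} extend the one-dimensional theory to smoother covariances. For scattered designs, \citet{LWG25} multiply by the covariance matrix exactly in nearly linear time, using the divide-and-conquer method of \citet{B80}, and then solve by conjugate gradients. We use the same decomposition for our matrix--vector products. What we add is a preconditioner whose condition number is bounded by an absolute constant.

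Ample, or lopsided, subsets of the Boolean cube were introduced by \citet{L83} and studied by \citet{BCDK06}. Our correlation matrices are matrices of the type considered by \citet{V93}, with one variable for each gap between consecutive coordinate values. \citet{HKK22} factor the determinant of such a matrix for complexes of oriented matroids, which include ample subsets of the cube. In that case the determinant formula is theirs. Their setting requires any two points to be joined by steps that each cross a single gap, which already fails for sparse grids. In the plane, our designs turn out to be the arborally satisfied sets that \citet{DHIKP09} introduced to study binary search trees.

We fix notation in \S\ref{sec:model} and prove the determinant inequality in \S\ref{sec:det}. The characterization occupies \S\ref{sec:ample}, the algorithm is given in \S\ref{sec:alg}, and \S\ref{sec:conc} concludes. Two steps of the characterization are proved in the appendices.

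\section{Markovian Covariances and the Lattice Restriction}\label{sec:model}

A \emph{design} is a finite set $X\subset\Real^D$, and $n=|X|$. Let $\Sigma$ be the covariance matrix of the Gaussian process on $X$, and let $y$ be the vector of centered outputs. When the simulation errors are negligible, the centered kriging predictor at $x$ is $\gamma^\tp\Sigma^{-1}y$, where $\gamma$ collects the covariances between $x$ and $X$. The log-likelihood is $-\frac12\ln\det\Sigma-\frac12y^\tp\Sigma^{-1}y$ up to a constant. Like the main theorem of \citet{DZ18}, our results concern $\Sigma$ itself.

A one-dimensional MCF has the form $p(\min(r,t))\,q(\max(r,t))$, where $p$ and $q$ are positive and continuous and $p/q$ is strictly increasing. Its correlation function is $e^{-|\tau(r)-\tau(t)|}$ with $\tau=\frac12\ln(p/q)$, and every continuous, strictly increasing $\tau$ arises in this way. In $D$ dimensions, an MCF means a product of one-dimensional ones. Its correlation function is
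\begin{equation}\label{eq:corr}
R(a,b)=\prod_{d=1}^D\rho_d(a_d,b_d),\qquad \rho_d(r,t)=e^{-|\tau_d(r)-\tau_d(t)|}.
\end{equation}
The correlation matrix $R_X$ is positive definite and differs from $\Sigma$ by a diagonal scaling. We therefore work with $R_X$ and $Q_X=R_X^{-1}$. Matrices are padded with zeros when their index set is enlarged, and an empty matrix has determinant 1.

A \emph{box} is a product $F=\prod_dF_d$ of nonempty compact intervals, which may be single points. We write $[a,b]$ for the smallest box containing $a$ and $b$. A \emph{window} is a product of arbitrary intervals, which may be open, unbounded or empty. For an interval on the $d$th axis, with $e_r$ denoting the unit vector indexed by $r$ and $\rho=\rho_d(r,t)$, define
\[
E_{[r,r]}=e_re_r^\tp,\qquad
E_{[r,t]}=\frac{\rho}{1-\rho^2}\left(e_re_t^\tp+e_te_r^\tp-\rho\,e_re_r^\tp-\rho\,e_te_t^\tp\right)\quad(r<t).
\]
For a box, put $E_F=\bigotimes_dE_{F_d}$. This matrix is supported on the corners of $F$.

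In this notation, Theorems 1 and 2 and Proposition 1 of \citet{DZ18} say that for $X=\{x_1<\dots<x_n\}\subset\Real$,
\begin{equation}\label{eq:1d}
Q_X=\sum_{i=1}^nE_{[x_i,x_i]}-\sum_{i=2}^nE_{[x_{i-1},x_i]},\qquad
\det R_X=\prod_{i=2}^n\left(1-R(x_{i-1},x_i)^2\right).
\end{equation}
On a lattice $G=G_1\times\dots\times G_D$ we have $R_G=\bigotimes_dR_{G_d}$, so both formulas carry over. Two questions remain. What becomes of \eqref{eq:1d} on a general design? And when the formulas persist, does fast computation persist with them?

\section{A Determinant Inequality}\label{sec:det}

A \emph{link} of $X$ is a pair of points that are consecutive among the points of $X$ on some axis-parallel line. Define
\[
\Lambda(X)=\prod_{\text{links }\{a,b\}}\left(1-R(a,b)^2\right)=\prod_{\text{axis-parallel lines }\ell}\det R_{X\cap\ell}.
\]
Three examples suggest how $\Lambda(X)$ compares with $\det R_X$.

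\begin{example}[Lattice]
The formula for the determinant of a tensor product gives $\det R_G=\Lambda(G)$.
\end{example}

\begin{example}[Staircase]\label{ex:stair}
A \emph{staircase} is a sequence of points in which every coordinate is monotone and consecutive points differ in exactly one coordinate. Its links are its steps, and correlations multiply along it. Hence $\det R_X=\Lambda(X)$ by \eqref{eq:1d}.
\end{example}

\begin{example}[Diagonal Pair]
Two points $a$ and $b$ that differ in at least two coordinates form no link. Here $\det R_X=1-R(a,b)^2<1=\Lambda(X)$.
\end{example}

\begin{theorem}\label{thm:det}
For every design $X\subset\Real^D$ and every MCF, $\det R_X\le\Lambda(X)$.
\end{theorem}

The proof runs a Kalman filter along the last axis and compares it with a better informed observer.

\subsection{Slices and Conditional Covariances}\label{sec:slices}

Let $D\ge2$, and let $t_1<\dots<t_m$ be the values of the last coordinate on $X$. Define the \emph{slices} $X_j=\{z\in\Real^{D-1}:(z,t_j)\in X\}$ and put
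\[
X_{i:j}=X_i\cup\dots\cup X_j,\qquad Z_{ij}=X_j\cap X_{i:j-1},
\]
where $X_{j:j-1}=\emptyset$. Let $H$ be a Euclidean space with a basis $(u_z)_{z\in X_{1:m}}$ whose Gram matrix is $R_{X_{1:m}}$. For $Y\subseteq X_{1:m}$, let $P_Y$ be the orthogonal projection onto the span of $\{u_z:z\in Y\}$. We abbreviate $P_{X_{i:j}}$ to $P_{i:j}$ and denote the range of $P_{j:j}$ by $H_j$.

Put $\rho_{ij}=\rho_D(t_i,t_j)$ and $\rho_{0j}=0$, and let $w_{ij}=\rho_{ij}^2-\rho_{i-1,j}^2>0$ for $1\le i\le j$. Take independent centered Gaussian vectors $\eta_i\in H$ with covariances $w_{ii}I$, and let $\xi_j=\sum_{i\le j}\rho_{ij}\eta_i$. The $i$th summand has covariance $w_{ij}I$, and the cross-covariance of $\xi_i$ and $\xi_j$ is $\rho_{ij}I$. Hence the vectors $y_j=(\langle u_z,\xi_j\rangle)_{z\in X_j}$, $j=1,\dots,m$, have joint covariance matrix $R_X$.

Let $C_j$ be the conditional covariance of $\xi_j$ given $y_1,\dots,y_{j-1}$, and let $C_j^+$ be its conditional covariance given $y_1,\dots,y_j$. We compare them with
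\[
N_j=\sum_{i=1}^jw_{ij}(I-P_{i:j-1}),\qquad N_j^+=\sum_{i=1}^jw_{ij}(I-P_{i:j}).
\]
Write $\alpha_j=\rho_{j,j+1}^2$. Then $C_1=N_1=I$, and
\begin{equation}\label{eq:rec}
C_{j+1}=\alpha_jC_j^++(1-\alpha_j)I,\qquad N_{j+1}=\alpha_jN_j^++(1-\alpha_j)I.
\end{equation}

\begin{lemma}\label{lem:kalman}
We have $C_j^+\succeq N_j^+$ for all $j$. Equality holds for all $j$ if and only if
\begin{equation}\label{eq:comm}
P_{j:j}\text{ commutes with }P_{i:j-1}\text{ for all }i\le j.
\end{equation}
In that case $C_j=N_j$ for all $j$ as well.
\end{lemma}

\begin{proof}
The vectors $y_1,\dots,y_j$ are linear functions of the vectors $P_{i:j}\eta_i$, $i\le j$. Given the latter, $\xi_j$ has conditional covariance $N_j^+$. This proves the inequality.

By \eqref{eq:rec} and induction, it remains to show that if $C_j=N_j$, then $C_j^+=N_j^+$ exactly when \eqref{eq:comm} holds for this $j$. Both $C_j^+$ and $N_j^+$ vanish on $H_j$. For $v\perp H_j$,
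\begin{align*}
\langle v,C_j^+v\rangle&=\min_{u\in H_j}\sum_{i=1}^jw_{ij}\|(I-P_{i:j-1})(v-u)\|^2,\\
\langle v,N_j^+v\rangle&=\sum_{i=1}^jw_{ij}\min_{u\in H_j}\|(I-P_{i:j-1})(v-u)\|^2.
\end{align*}
These agree if and only if a single $u$ minimizes every term. The term $i=j$ has the unique minimizer $u=0$, and $u=0$ minimizes the $i$th term if and only if $(I-P_{i:j-1})v\perp H_j$. This holds for all $v\perp H_j$ exactly when $P_{i:j-1}$ leaves $H_j^\perp$ invariant, that is, when it commutes with $P_{j:j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We use induction on $D$, the case $D=1$ being \eqref{eq:1d}. Let $\Gamma_j$ and $\Theta_j$ be the restrictions of $C_j^+$ and $N_j^+$ to $H_j^\perp$. Then $\Gamma_j\succeq\Theta_j\succeq w_{jj}I$. Moreover, $\Gamma_j$ is the Schur complement of the $H_j$-block of $C_j$. The conditional covariance of $y_j$ given the earlier slices therefore has determinant $\det R_{X_j}\det C_j/\det\Gamma_j$.

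Set $\alpha_m=0$, so that \eqref{eq:rec} gives $C_{m+1}=I=C_1$. Multiplying over $j$, we obtain
\begin{align}
\frac{\det R_X}{\prod_j\det R_{X_j}}=\prod_{j=1}^m\frac{\det C_{j+1}}{\det\Gamma_j}
&=\prod_{j=1}^m(1-\alpha_j)^{|X_j|}\det\left(\alpha_jI+(1-\alpha_j)\Gamma_j^{-1}\right)\nonumber\\
&\le\prod_{j=1}^m(1-\alpha_j)^{|X_j|}\det\left(\alpha_jI+(1-\alpha_j)\Theta_j^{-1}\right).\label{eq:tele}
\end{align}
Equality holds if and only if $\Gamma_j=\Theta_j$ for all $j$, which is \eqref{eq:comm}.

For fixed $j$, the projections $P_{i:j}$ are nested. The eigenvalues of $\Theta_j$ thus depend only on the weights $w_{ij}$ and the cardinalities of the sets involved. In particular, the right side of \eqref{eq:tele} does not depend on the Gram matrix of the $u_z$. Everything above is valid for an arbitrary positive definite Gram matrix, so we may evaluate the right side by taking the $u_z$ orthonormal. Then \eqref{eq:comm} holds and \eqref{eq:tele} is an equality. Distinct lines parallel to the last axis become independent, so the left side is the product $\Lambda_D(X)$ of the factors of $\Lambda(X)$ that come from those lines. Returning to the original Gram matrix and using the induction hypothesis,
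\begin{equation}\label{eq:chain}
\det R_X\le\Lambda_D(X)\prod_j\det R_{X_j}\le\Lambda_D(X)\prod_j\Lambda(X_j)=\Lambda(X).\qedhere
\end{equation}
\end{proof}

\subsection{The Case of Equality}

Call a design \emph{tight} for a given MCF if $\det R_X=\Lambda(X)$. We need the Hadamard--Fischer inequality \citep[\S7.8]{HJ12}. It is Fischer's inequality for the conditional covariance given $Y\cap Z$, which also yields the case of equality.

\begin{lemma}[Hadamard--Fischer]\label{lem:HF}
For designs $Y$ and $Z$, $\det R_{Y\cup Z}\det R_{Y\cap Z}\le\det R_Y\det R_Z$. Equality holds if and only if the values of the process on $Y\setminus Z$ and on $Z\setminus Y$ are conditionally independent given those on $Y\cap Z$.
\end{lemma}

\begin{proposition}\label{prop:tight}
Let $D\ge2$ and let $X$ be tight. Then \eqref{eq:comm} holds, all the sets $X_{i:j}$ and $Z_{ij}$ are tight, and no link of $X_{i:j}$ joins $X_j\setminus Z_{ij}$ to $X_{i:j-1}\setminus Z_{ij}$.
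\end{proposition}

\begin{proof}
Equality in \eqref{eq:chain} gives \eqref{eq:comm} and shows that every slice is tight. Fix $i$ and use induction on $j$, so that $Y=X_{i:j-1}$ and $Z=X_j$ are tight. The projections $P_Y$ and $P_Z$ commute and the $u_z$ are linearly independent, so $P_YP_Z=P_{Y\cap Z}$. This is the conditional independence in Lemma \ref{lem:HF}. Therefore
\[
\Lambda(Y)\Lambda(Z)=\det R_{Y\cup Z}\det R_{Y\cap Z}\le\Lambda(Y\cup Z)\Lambda(Y\cap Z)\le\Lambda(Y)\Lambda(Z).
\]
The first inequality is Theorem \ref{thm:det}, and the second is Lemma \ref{lem:HF} applied on each axis-parallel line. Both must be equalities. The first shows that $Y\cup Z$ and $Y\cap Z$ are tight. The second shows that, for each line $\ell$, the matrix $Q_{(Y\cup Z)\cap\ell}$ vanishes between $Y\setminus Z$ and $Z\setminus Y$. By \eqref{eq:1d}, it does not vanish at any link.
\end{proof}

\section{Box-Ample Designs}\label{sec:ample}

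A set $\CalA\subseteq\{0,1\}^D$ \emph{shatters} a set $S$ of coordinates if its projection to $\{0,1\}^S$ is onto. It is \emph{ample} if, for every $S$ that it shatters, it contains a subcube whose set of free coordinates is $S$. The empty set is ample.

A \emph{bisection} of a window $B$ splits each side $B_d$ into a lower interval $B_d^0$ and an upper interval $B_d^1$, either of which may be empty. The \emph{trace} of $X$ on the bisection is the set of all $\omega\in\{0,1\}^D$ for which $\prod_dB_d^{\omega_d}$ meets $X$.

\begin{definition}
A design is \emph{box-ample} if its trace on every bisection of every window is ample.
\end{definition}

This property depends only on the order of the coordinates. So do the coefficients in our formula for the inverse. For a box $F$, let
\[
c_X(F)=\sum(-1)^{|Y|-1},
\]
where the sum is over the nonempty $Y\subseteq X$ whose smallest enclosing box is $F$. For every window $B$,
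\begin{equation}\label{eq:sum}
\sum_{F\subseteq B}c_X(F)=\phi_X(B)\coloneqq\ind\{B\cap X\ne\emptyset\}.
\end{equation}
Inclusion--exclusion over the endpoints of the sides inverts this relation:
\begin{equation}\label{eq:inv}
c_X(F)=\sum_B(-1)^{o(B)}\phi_X(B).
\end{equation}
Here $B$ runs over the $4^D$ ways of replacing each side $[r,t]$ of $F$ by $[r,t]$, $(r,t]$, $[r,t)$ or $(r,t)$, and $o(B)$ is the number of open ends. Each coefficient is thus determined by $4^D$ emptiness tests. The same inversion recovers any finitely supported function on boxes from its sums over windows.

\begin{theorem}\label{thm:main}
For a design $X\subset\Real^D$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $X$ is box-ample.
\item Every box $F$ with $c_X(F)\ne0$ has all its corners in $X$.
\item For every MCF,
\begin{equation}\label{eq:main}
Q_X=\sum_Fc_X(F)E_F,
\end{equation}
where the sum is over the boxes that have all their corners in $X$.
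\item For every MCF, $(Q_X)_{ab}=0$ whenever some corner of $[a,b]$ is not in $X$.
\item For every MCF, $\det R_X=\Lambda(X)$.
\item For at least one MCF, $\det R_X=\Lambda(X)$.
\end{enumerate}
\end{theorem}

The coefficient of a design point is $1$. The coefficient of a nondegenerate axis-parallel segment is $-1$ if its ends form a link, and $0$ otherwise. For $D=1$, statements (iii) and (v) therefore reduce to \eqref{eq:1d}.

The implications (iii)$\Rightarrow$(iv) and (v)$\Rightarrow$(vi) are immediate. We show in \S\ref{sec:closed} that (ii) implies (iii) and (v), and in \S\ref{sec:nec} that (vi) implies (ii). Appendices \ref{app:A} and \ref{app:B} prove (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(i), which completes the proof.

\subsection{The Closed Form}\label{sec:closed}

Let $G=G_1\times\dots\times G_D$ be a lattice containing $X$. Every box with a nonzero coefficient has its corners in $G$.

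\begin{lemma}\label{lem:key}
For an arbitrary design $X$, let $\widehat Q=\sum_Fc_X(F)E_F$, the sum being over all boxes. Then $(\widehat QR_G)_{az}=\ind\{a=z\}$ for all $a\in G$ and $z\in X$.
\end{lemma}

\begin{proof}
We first work on one axis. Fix $a,z\in G_d$, and put $f(J)=(E_JR_{G_d})_{az}$ for compact intervals $J$ with endpoints in $G_d$. We claim that $f$ has a finite expansion
\begin{equation}\label{eq:expand}
f(J)=\sum_B\lambda_d(B)\,\ind\{J\subseteq B\},\qquad\sum_B\lambda_d(B)=\ind\{a=z\},
\end{equation}
in which every interval $B$ contains $z$.

Clearly $f(J)=0$ unless $a$ is an endpoint of $J$, and $f([a,a])=\rho_d(a,z)$. If the other endpoint is $t\ne a$ and $\rho=\rho_d(a,t)$, then
\[
f(J)=\frac{\rho}{1-\rho^2}\left(\rho_d(t,z)-\rho\,\rho_d(a,z)\right).
\]
This is $0$ if $a$ lies weakly between $t$ and $z$, and it is $\rho_d(a,z)$ if $t$ lies weakly between $a$ and $z$.

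If $a=z$, it follows that $f(J)=\ind\{J\subseteq[z,z]\}$, as required. If $a<z$, then $f$ is supported on the intervals $[a,t]$ with $t\ge a$, and it is constant on those with $t\le z$. Hence $f$ is a linear combination of the functions
\[
\ind\{J\subseteq[a,u]\}-\ind\{J\subseteq(a,u]\},\qquad u\in G_d,\ u\ge z.
\]
Both intervals contain $z$ and their coefficients cancel, so \eqref{eq:expand} holds. The case $a>z$ is symmetric.

Now let $a\in G$ and $z\in X$, and multiply the expansions \eqref{eq:expand} over the axes. By \eqref{eq:sum},
\[
(\widehat QR_G)_{az}=\sum_B\phi_X(B)\prod_d\lambda_d(B_d).
\]
Every window in this sum contains the design point $z$, so $\phi_X(B)=1$. The sum equals $\prod_d\ind\{a_d=z_d\}$.
\end{proof}

\begin{proof}[Proof that (ii) implies (iii) and (v)]
Under (ii), $\widehat Q$ is supported on $X\times X$. Lemma \ref{lem:key} then gives $\widehat QR_X=I$, which is (iii).

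For (v), replace each $\tau_d$ by $s\tau_d$ with $s\ge1$, and let a dot denote the derivative in $s$. By (iii),
\[
\frac{\mathrm d}{\mathrm ds}\ln\det R_X=\sum_Fc_X(F)\tr(E_F\dot R_G).
\]
If $J$ is a point, then $\tr(E_JR_{G_d})=1$ and $\tr(E_J\dot R_{G_d})=0$. If $J$ is nondegenerate and its ends have correlation $\rho$, then
\[
\tr(E_JR_{G_d})=0,\qquad\tr(E_J\dot R_{G_d})=-\frac{\mathrm d}{\mathrm ds}\ln(1-\rho^2).
\]
By the product rule, only boxes with exactly one nondegenerate side contribute. Among these, the links have coefficient $-1$ and the others have coefficient $0$. Thus $\ln\det R_X$ and $\ln\Lambda(X)$ have the same derivative. Both tend to $0$ as $s\to\infty$, so they are equal.
\end{proof}

\subsection{Necessity}\label{sec:nec}

\begin{lemma}\label{lem:conn}
If $X$ is box-ample and $B$ is a window, then any two points of $X\cap B$ are joined by a path of links inside $B$.
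\end{lemma}

\begin{proof}
We join distinct points $a,b\in X$ inside $[a,b]$, by induction on $|X\cap[a,b]|$. If the box contains a third design point $x$, we apply the hypothesis to $[a,x]$ and $[x,b]$. Otherwise, bisect $[a,b]$ so as to separate $a$ from $b$ in every coordinate in which they differ. The trace has two elements and shatters one coordinate, so it must be an edge of the cube. Hence $\{a,b\}$ is a link.
\end{proof}

\begin{proof}[Proof that (vi) implies (ii)]
For $D=1$, condition (ii) always holds. Let $D\ge2$ and assume Theorem \ref{thm:main} in dimension $D-1$. By Proposition \ref{prop:tight}, the sets $X_{i:j}$ and $Z_{ij}$ satisfy (i) and (ii).

Suppose that a window meets both $X_j$ and $X_{i:j-1}$. By Lemma \ref{lem:conn}, it contains a path of links of $X_{i:j}$ from one set to the other. By Proposition \ref{prop:tight}, this path visits $Z_{ij}$. Consequently $\phi_{X_{i:j}}-\phi_{X_{i:j-1}}=\phi_{X_j}-\phi_{Z_{ij}}$, and by \eqref{eq:inv} the coefficients $c$ satisfy the same relation.

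Let $F=F'\times[t_i,t_j]$ be a box with $c_X(F)\ne0$. If $i=j$, then $c_X(F)=c_{X_j}(F')$ and we are done. If $i<j$, then \eqref{eq:inv} gives
\[
c_X(F)=\left(c_{X_{i:j}}-c_{X_{i:j-1}}-c_{X_{i+1:j}}+c_{X_{i+1:j-1}}\right)(F')
=c_{Z_{i+1,j}}(F')-c_{Z_{ij}}(F').
\]
Both sets on the right are subsets of $X_j$ that satisfy (ii), so the corners of $F'$ lie in $X_j$. Reversing the last axis preserves tightness and shows that they also lie in $X_i$.
\end{proof}

\begin{remark}
The only subsets of $\{0,1\}^2$ that are not ample are the two diagonals. The proof of Lemma \ref{lem:conn} therefore shows that a planar design is box-ample if and only if any two points in different rows and columns span a box that contains a third. These are the arborally satisfied sets of \citet{DHIKP09}. In higher dimensions this condition is too weak. It holds for $\{0,1\}^3$ with two opposite vertices removed, and that set is not ample.
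\end{remark}

\subsection{Some Examples}

By condition (v), staircases are box-ample, and so are Cartesian products of box-ample designs. Many more examples can be built one point at a time.

For a point $x\notin X$, let $x_d^-<x_d<x_d^+$ be the $d$th coordinates of the nearest points of $X$ on the line through $x$ parallel to the $d$th axis. If there is no such point on one side, use $-\infty$ or $+\infty$. The \emph{stencil} of $x$ is the lattice whose $d$th factor consists of the finite values among $x_d^-,x_d,x_d^+$. Below, terms with an infinite endpoint are omitted.

\begin{proposition}\label{prop:insert}
Let $X$ be box-ample. Then $X\cup\{x\}$ is box-ample if and only if $\prod_d(x_d^-,x_d^+)$ contains no point of $X$ and the stencil of $x$ lies in $X\cup\{x\}$. In that case
\[
Q_{X\cup\{x\}}-Q_X=\bigotimes_{d=1}^D\left(E_{[x_d,x_d]}-E_{[x_d^-,x_d]}-E_{[x_d,x_d^+]}+E_{[x_d^-,x_d^+]}\right).
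\]
\end{proposition}

\begin{proof}
The first condition is necessary by Lemma \ref{lem:conn}, because no link at $x$ lies in that window. Assume that it holds. A window $B$ then meets $X\cup\{x\}$ but not $X$ exactly when, for every $d$, $B_d$ contains $x_d$ and neither of $x_d^\pm$. Hence $\phi_{X\cup\{x\}}(B)-\phi_X(B)$ equals
\[
\prod_d\left(\ind\{x_d\in B_d\}-\ind\{[x_d^-,x_d]\subseteq B_d\}-\ind\{[x_d,x_d^+]\subseteq B_d\}+\ind\{[x_d^-,x_d^+]\subseteq B_d\}\right).
\]
Expanding the product identifies $c_{X\cup\{x\}}-c_X$. It is $\pm1$ on a family of boxes whose corners make up the stencil, and $0$ elsewhere. The claims follow from conditions (ii) and (iii).
\end{proof}

Call a design \emph{sequentially box-ample} if it can be ordered so that every initial segment is box-ample. By Proposition \ref{prop:insert}, its precision matrix has at most $9^Dn$ nonzero entries.

\begin{corollary}\label{cor:tree}
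Arrange the coordinate values on each of the first $D-1$ axes in a binary search tree. If $X$ is closed under replacing any of these coordinates by an ancestor, then $X$ is sequentially box-ample. In particular, every design with $n$ points lies in a sequentially box-ample design with at most $n(1+\log_2n)^{D-1}$ points.
\end{corollary}

\begin{proof}
Insert the points in order of the total depth of their first $D-1$ coordinates. When $x$ is inserted and $d<D$, the values $x_d^\pm$ are the nearest ancestors of $x_d$ on either side, and the values strictly between them form the subtree of $x_d$. An earlier point in $\prod_d(x_d^-,x_d^+)$ would thus agree with $x$ in its first $D-1$ coordinates, contrary to the choice of $x_D^\pm$. The stencil points are obtained from $x$ and its neighbors along the last axis by passing to ancestors, so all of them except $x$ are already present. For the last claim, use balanced trees and take the closure.
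\end{proof}

The last construction is the familiar use of a static balanced tree to obtain an arborally satisfied superset \citep{DHIKP09}. Corollary \ref{cor:tree} covers sparse grids: build each tree by inserting the nested one-dimensional point sets level by level.

\subsection{Necessity of the Product Form}

Theorem \ref{thm:main} shows that the zero pattern (iv) extends to no further designs. It extends to no further correlation functions either.

\begin{proposition}\label{prop:rigid}
Let $D\ge2$, and let $R$ be a continuous, strictly positive definite correlation function on a product of open intervals. If its precision matrix on every box-ample design has the zeros described in (iv), then $R$ has the form \eqref{eq:corr}.
\end{proposition}

\begin{proof}
Take a staircase whose consecutive steps use different axes. Two nonconsecutive points differ in at least two coordinates, so some corner of their box is not on the staircase. The precision matrix is therefore tridiagonal, and correlations multiply along the staircase. By continuity, they multiply along every staircase. Subdividing an axis-parallel segment finely shows that the correlation between its ends is positive.

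Let $b,t,l,r$ be the correlations along the bottom, top, left and right sides of a two-dimensional box. Its two diagonals give $br=lt$ and $bl=rt$, so $b=t$. Thus the correlation along axis $d$ is a function $\rho_d$ of the $d$th coordinates alone, and $R=\prod_d\rho_d$. Each $\rho_d$ is continuous and multiplicative, and lies in $(0,1)$ at distinct points. This gives \eqref{eq:corr}.
\end{proof}

\section{Fast Computation}\label{sec:alg}

Not every box-ample design is sequentially box-ample. \citet{CCMW22}, building on an example of H.~T.~Hall, exhibit an ample subset of $\{0,1\}^{12}$ in which no point lies in a unique maximal subcube. Ampleness is preserved by projection and by restriction to subcubes \citep{BCDK06}, so this set is box-ample. By Proposition \ref{prop:insert}, none of its points can be inserted last. We therefore need an algorithm that does not depend on an insertion order, or on the number of terms in \eqref{eq:main}.

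In this section $D\ge2$ is fixed. We count exact arithmetic operations and comparisons, and we take the numbers $e^{\tau_d(x_d)}$, $x\in X$, as input. Let $\delta\in(0,1]$ be a lower bound on $1-\rho_d(r,t)$ over all axes $d$ and all distinct coordinate values $r,t$ of $X$ on that axis. Put $L=\log_2(2n/\delta)$.

\begin{theorem}\label{thm:alg}
Let $X$ be box-ample and $0<\epsilon\le1/2$. There is a symmetric matrix $\widetilde Q_X$ with
\[
(1-\epsilon)Q_X\preceq\widetilde Q_X\preceq(1+\epsilon)Q_X,
\]
and a deterministic algorithm that, given $X$ and a vector $v$, computes $\widetilde Q_Xv$ in $\CalO(nL^{2D-3}\log(1/\epsilon))$ operations.
\end{theorem}

\subsection{A Block Factorization}

We use the notation of \S\ref{sec:slices} and set $Z_{0j}=X_j$, so that $Z_{0j}\supseteq Z_{1j}\supseteq\dots\supseteq Z_{jj}=\emptyset$. Partition $R_X$ into blocks $R_{lj}$ according to the slices, and let $R_<$ be its strictly block lower triangular part.

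\begin{proposition}\label{prop:chol}
If $X$ is box-ample, then so is every $Z_{ij}$. Moreover, $R_X=AVA^\tp$, where
\[
A=I+R_<\operatorname{diag}(Q_{X_1},\dots,Q_{X_m}),\qquad V=\operatorname{diag}(V_1,\dots,V_m),
\]
$V_j\preceq R_{X_j}$, and
\begin{equation}\label{eq:V}
V_j^{-1}=\sum_{i=0}^{j-1}\frac{Q_{Z_{ij}}-Q_{Z_{i+1,j}}}{1-\rho_{ij}^2}.
\end{equation}
Each numerator in \eqref{eq:V} is positive semidefinite.
\end{proposition}

\begin{proof}
Theorem \ref{thm:main} and Proposition \ref{prop:tight} give the first claim and \eqref{eq:comm}. Let $U_j:\Real^{X_j}\to H$ map $e_z$ to $u_z$. Then $R_{lj}=\rho_{jl}U_l^\tp U_j$, and $P_Z=U_jQ_ZU_j^\tp$ for $Z\subseteq X_j$.

The innovations $\nu_j=y_j-\mathbb E[y_j\mid y_1,\dots,y_{j-1}]$ are independent, with covariances $V_j=U_j^\tp C_jU_j\preceq R_{X_j}$. By Lemma \ref{lem:kalman}, $C_j=N_j$, and this operator commutes with $P_{j:j}$. For $l\ge j$ we therefore have
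\[
\operatorname{Cov}(y_l,\nu_j)=\rho_{jl}U_l^\tp C_jU_j=\rho_{jl}U_l^\tp P_{j:j}C_jU_j=R_{lj}Q_{X_j}V_j.
\]
Hence $y_l=\sum_{j\le l}R_{lj}Q_{X_j}\nu_j$, which is the factorization.

On $H_j$ we have $N_j=\sum_{i=1}^jw_{ij}(I-P_{Z_{ij}})$. This acts on the range of the projection $P_{Z_{ij}}-P_{Z_{i+1,j}}$ as multiplication by $w_{i+1,j}+\dots+w_{jj}=1-\rho_{ij}^2$. Inverting it on $H_j$ and using $P_Z=U_jQ_ZU_j^\tp$ gives the remaining claims.
\end{proof}

\subsection{The Algorithm}

The sum \eqref{eq:V} may have as many terms as the slice has points. Rounding its weights to powers of two leaves only logarithmically many, and the loss in accuracy is then repaired by iteration.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We use induction on $D$. In dimension one, \eqref{eq:1d} applies the precision matrix of a sorted design exactly in linear time.

\textbf{Step 1 (Rounding).} For $z\in Z_{ij}\setminus Z_{i+1,j}$, put $\lambda_j(z)=1-\rho_{ij}^2\in[\delta,1]$. Here $i$ indexes the last earlier slice containing $z$, or is $0$ if there is none, so all these numbers are found by sorting. For integers $0\le k\le\log_2(1/\delta)$, let $Y_{jk}=\{z\in X_j:\lambda_j(z)\le2^{-k}\}$. Each $Y_{jk}$ is one of the sets $Z_{ij}$ and is thus box-ample. Define
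\[
W_j=\sum_k2^kQ_{Y_{jk}},\qquad W=\operatorname{diag}(W_1,\dots,W_m),\qquad M=(A^{-1})^\tp WA^{-1}.
\]
A numerator that has weight $1/\lambda$ in \eqref{eq:V} has weight $\sum_{k:\,2^k\le1/\lambda}2^k$ in $W_j$, and this lies between $1/(2\lambda)$ and $2/\lambda$. Hence $\frac12Q_X\preceq M\preceq2Q_X$.

\textbf{Step 2 (Recursion).} By \eqref{eq:1d}, the precision matrix of the coordinate values on one axis has absolute row sums at most $2/\delta$. Since $R_X$ is a principal submatrix of the correlation matrix of the smallest lattice containing $X$, we get $\|Q_X\|\le(2/\delta)^D$ in the spectral norm. Likewise $\|Q_{Y_{jk}}\|\le(2/\delta)^{D-1}$. Put $\kappa=n(2/\delta)^D$. Then
\[
\|R_X\|,\ \|R_<\|,\ \|V\|\le n,\qquad\|W\|\le\kappa,\qquad\|A^{-1}\|^2\le\|V\|\,\|Q_X\|\le\kappa.
\]

Let $\zeta=\kappa^{-5}/40$. Replace every $Q_{Y_{jk}}$, including $Q_{X_j}=Q_{Y_{j0}}$, by its approximation in dimension $D-1$ with relative accuracy $\zeta/\kappa$. Each of these matrices changes by at most $\zeta$ in norm. The resulting matrices $\widetilde A$ and $\widetilde W$ satisfy $\|\widetilde A-A\|\le\kappa\zeta$ and $\|\widetilde W-W\|\le\kappa\zeta$. It follows that $\|\widetilde A^{-1}\|\le2\sqrt\kappa$ and $\|\widetilde A^{-1}-A^{-1}\|\le2\kappa^2\zeta$. The symmetric matrix $\widetilde M=(\widetilde A^{-1})^\tp\widetilde W\widetilde A^{-1}$ therefore obeys
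\[
\|\widetilde M-M\|\le4\kappa\cdot\kappa\zeta+\kappa\cdot3\sqrt\kappa\cdot2\kappa^2\zeta\le10\kappa^4\zeta=\frac1{4\kappa}.
\]
Since $Q_X\succeq I/\kappa$, we conclude that $\frac14Q_X\preceq\widetilde M\preceq\frac94Q_X$.

\textbf{Step 3 (Iteration).} Start from $u=0$ and repeat the update $u\leftarrow u+\frac45\widetilde M(v-R_Xu)$. After $s$ steps, $u=\widetilde Q_Xv$ with
\[
\widetilde Q_X=Q_X^{1/2}\left[I-\left(I-\tfrac45R_X^{1/2}\widetilde MR_X^{1/2}\right)^s\right]Q_X^{1/2}.
\]
The matrix raised to the power $s$ is symmetric and has norm at most $4/5$. Thus $s=\CalO(\log(1/\epsilon))$ steps suffice.

\textbf{Step 4 (Cost).} Consider weights $\beta_z$ on the points $z\in X_{1:m}$. On each of the $2^{D-1}$ orthants around $z'$, with ties assigned to the lower side, $R(z,z')$ is a function of $z$ times a function of $z'$. Range trees \citep{B80} therefore let us change one weight, or evaluate $\sum_z\beta_zR(z,z')$ at one point, in $\CalO(L^{D-1})$ operations, after $\CalO(nL^{D-1})$ preprocessing. The factor $\rho_{jl}=e^{\tau_D(t_j)}e^{-\tau_D(t_l)}$, $j\le l$, separates in the same way. Sweeping through the slices once in each direction multiplies a vector by $R_X$ in $\CalO(nL^{D-1})$ operations.

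The same sweeps solve $\widetilde Ax=b$ and $\widetilde A^\tp x=b$ by the respective substitutions
\[
x_l=b_l-\sum_{j<l}R_{lj}\widetilde Q_{X_j}x_j,\qquad
x_j=b_j-\widetilde Q_{X_j}\sum_{l>j}R_{jl}x_l,
\]
with one recursive call per slice. Applying $\widetilde W$ takes one recursive call per set $Y_{jk}$, and these sets have total size $\CalO(nL)$. Because $\log(\kappa/\zeta)=\CalO(L)$, a recursive call costs $\CalO(L^{2D-4})$ per point. This also holds for $D=2$, where the sets $Y_{jk}$ inherit the order of the sorted slices. Each step of the iteration thus costs $\CalO(nL^{2D-3})$.
\end{proof}

On a box-ample design, $\det R_X=\Lambda(X)$ is computed exactly in $\CalO(n\log n)$ operations by sorting. Theorem \ref{thm:alg} supplies the quadratic form in the likelihood to relative error $\epsilon$. After scaling to unit variances we have $\gamma^\tp Q_X\gamma\le1$. The theorem therefore also gives the predictor to within $\epsilon\,(y^\tp Q_Xy)^{1/2}$ and its mean squared error to within $\epsilon$. Table \ref{tab:summary} collects the results.

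\begin{table}[t]
\small
\begin{center}
\caption{Formulas and Complexity in Fixed Dimension.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Design & $\det R_X$ & $Q_X$ & Applying $Q_X$\\
\midrule
Sequentially box-ample & $=\Lambda(X)$ & Eq.~\eqref{eq:main}, at most $9^Dn$ nonzeros & $\CalO(n)$ once assembled\\
Box-ample & $=\Lambda(X)$ & Eq.~\eqref{eq:main} & $\CalO(nL^{2D-3}\log(1/\epsilon))$\\
Any other & $<\Lambda(X)$ & Eq.~\eqref{eq:main} fails for some MCF & not addressed\\
\bottomrule
\end{tabular}
\end{center}
\textit{Note.} Lattices and sparse grids belong to the first row.
\end{table}

\section{Concluding Remarks}\label{sec:conc}

The lattice assumption of \citet{DZ18} can be replaced by box-ampleness, and by nothing weaker if their determinant formula or the zero pattern (iv) is to be kept. Outside this class, the determinant formula remains valid as a strict upper bound. This does not exclude closed forms of a different shape. For example, points on an increasing curve have a tridiagonal precision matrix.

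Several questions are left open. We have proved that the precision matrix has $\CalO(n)$ nonzero entries only for sequentially box-ample designs. The same bound for all box-ample designs in fixed dimension, with a fast way to list the terms of \eqref{eq:main}, would remove the dependence on $\delta$ and $\epsilon$ from Theorem \ref{thm:alg}. Our analysis is in exact arithmetic, and we have not tested the algorithm numerically. Finally, the nearly linear bound assumes negligible simulation errors. We claim no improvement for arbitrary error variances.

\appendix

\section{Proof that (i) Implies (ii) in Theorem \ref{thm:main}}\label{app:A}

For $\CalA\subseteq\{0,1\}^D$, let $\chi(\CalA)=\sum_{\Phi\subseteq\CalA}(-1)^{\dim\Phi}$, where $\Phi$ ranges over subcubes. The following Euler relation is known \citep{BCDK06}. We include its short proof.

\begin{lemma}\label{lem:euler}
If the intersection of $\CalA$ with every subcube is ample, then $\chi(\CalA)=\ind\{\CalA\ne\emptyset\}$.
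\end{lemma}

\begin{proof}
We use induction on $D$, the case $D=0$ being trivial. Let $\CalA_0,\CalA_1\subseteq\{0,1\}^{D-1}$ be the two layers of $\CalA$ in the last coordinate. They inherit the hypothesis. So does $\CalA_0\cap\CalA_1$. Indeed, if its intersection with a subcube $\Phi$ shatters $S$, then $\CalA\cap(\Phi\times\{0,1\})$ shatters $S\cup\{D\}$. The latter set then contains a subcube with these free coordinates, and its projection is the required subcube.

If both layers are nonempty, then $\CalA$ shatters $\{D\}$, so the layers intersect. The claim now follows from $\chi(\CalA)=\chi(\CalA_0)+\chi(\CalA_1)-\chi(\CalA_0\cap\CalA_1)$.
\end{proof}

Let $X$ be box-ample. The intersection of a trace with a subcube is again a trace, obtained by deleting the excluded halves of the window. Lemma \ref{lem:euler} therefore applies to every trace.

Suppose that $a\notin X$ is a corner of a box with nonzero coefficient, and let $B$ be a minimal such box. Bisect each side of $B$ into $\{a_d\}$ and the rest. Let $\CalA$ be the trace, and let $\omega^*\notin\CalA$ be the label of the part $\{a\}$. For $T\subseteq\{1,\dots,D\}$, put
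\[
B_T=\{x\in B:x_d\ne a_d\text{ for all }d\in T\},\qquad
\Phi_T=\{\omega:\omega_d\ne\omega_d^*\text{ for all }d\in T\}.
\]
For a box $F\subseteq B$ and a subcube $\Phi$, we have
\[
\sum_T(-1)^{|T|}\ind\{F\subseteq B_T\}=\ind\{a\in F\},\qquad
\sum_T(-1)^{|T|}\ind\{\Phi\subseteq\Phi_T\}=\ind\{\omega^*\in\Phi\}.
\]
Every box $F$ with $a\in F\subseteq B$ has $a$ as a corner. Minimality, \eqref{eq:sum} and Lemma \ref{lem:euler} now give
\begin{align*}
c_X(B)=\sum_{F:\,a\in F\subseteq B}c_X(F)&=\sum_T(-1)^{|T|}\phi_X(B_T)\\
&=\sum_T(-1)^{|T|}\chi(\CalA\cap\Phi_T)=\sum_{\Phi:\,\omega^*\in\Phi\subseteq\CalA}(-1)^{\dim\Phi}=0,
\end{align*}
a contradiction.\qed

\section{Proof that (iv) Implies (i) in Theorem \ref{thm:main}}\label{app:B}

Suppose that the trace of $X$ on a bisection of a window $B$ shatters $S$. We may assume that $s=|S|\ge1$. The cuts in the directions of $S$ divide $B$ into windows $B^\omega$, $\omega\in\{0,1\}^S$, each containing a design point $x_\omega$. Let $v_\omega\in\Real^X$ be the indicator vector of $X\cap B^\omega$, and write $\|v\|_Q^2=v^\tp Q_Xv$. We construct an MCF for which $v_{\mathbf0}^\tp Q_Xv_{\mathbf1}\ne0$.

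Let $G$ be the smallest lattice containing $X$. The increments of $\tau_d$ across the gaps between consecutive points of $G_d$ can be any positive numbers. Assign the increment $h\in(0,1)$ to the gap at the cut in each direction of $S$. Assign $h'$ to every other gap with both ends in $B_d$, and $1$ to all remaining gaps.

We first bound sums of neighboring indicators from above. If $J$ is a set of consecutive points of $G_d$, then \eqref{eq:1d} gives
\[
\ind_J^\tp Q_{G_d}\ind_J\le|J|+\sum_g\frac1{e^{2g}-1},
\]
where $g$ runs over the increments of the at most two gaps that bound $J$. Also, $\|v|_X\|_Q^2\le v^\tp Q_Gv$ for every $v\in\Real^G$, since $Q_X$ is a Schur complement of $Q_G$. If $\omega$ and $\omega'$ differ in one coordinate, then $B^\omega\cup B^{\omega'}$ is a window bounded by a cut in only $s-1$ directions, and its other bounding gaps have increment $1$. Hence $\|v_\omega+v_{\omega'}\|_Q^2=\CalO(h^{1-s})$. An alternating sum along a path from $\mathbf0$ to $\mathbf1$ gives
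\begin{equation}\label{eq:upper}
\|v_{\mathbf1}-(-1)^sv_{\mathbf0}\|_Q^2=\CalO(h^{1-s}),
\end{equation}
with a constant that is independent of $h$ and $h'$.

For a lower bound, let $\beta=\sum_\omega(-1)^{|\omega|}e_{x_\omega}$, so that $\beta^\tp v_{\mathbf0}=1$. As $h'\to0$, we have $\beta^\tp R_X\beta\to(2-2e^{-h})^s<(2h)^s$. For $h'$ small enough in terms of $h$, the Cauchy--Schwarz inequality therefore yields $\|v_{\mathbf0}\|_Q^2\ge(2h)^{-s}$. When $h$ is small, this exceeds the quantity in \eqref{eq:upper}, which forces $v_{\mathbf0}^\tp Q_Xv_{\mathbf1}\ne0$.

Thus $(Q_X)_{ab}\ne0$ for some $a\in X\cap B^{\mathbf0}$ and $b\in X\cap B^{\mathbf1}$. By (iv), all corners of $[a,b]$ lie in $X$. Those that agree with $a$ outside $S$ give a subcube of the trace whose set of free coordinates is $S$. Hence the trace is ample.\qed

\end{document}
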